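# The Strengthened LP for the Active Time Problem Has Integrality Gap at Least 7/4 and Less than 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the active time problem, preemptive jobs with integral release times, deadlines and lengths run on a machine that serves at most $g$ jobs per time slot, and the number of slots used is minimized. The natural linear program has integrality gap 2. Călinescu and Wang added one ceiling constraint per time interval and conjectured that the gap then becomes $5/3$. We disprove the conjecture by showing that the gap is at least $7/4$. We also prove that these constraints do break the barrier of 2: for arbitrary job windows and every $g$, a solution of value $X$ can be rounded to a schedule with at most $(2-10^{-7})X$ active slots. The rounding takes time polynomial in the number of jobs and slots. The exact gap remains open.

## 1 Introduction

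A machine that serves several jobs at once often consumes the same energy however many jobs it is serving. Chang, Gabow and Khuller [4] introduced the active time model for this situation. For preemptive jobs with one window each, Chang, Khuller and Mukherjee [5] obtained a 2-approximation from the natural LP and showed that its integrality gap is 2. Kumar and Khuller [6] reached the same ratio greedily, and Saha and Purohit [7] proved the problem NP-complete.

Călinescu and Wang [2] gave another rounding with ratio 2 and proposed a stronger LP as a way to get below it. They proved that its gap is at least $5/3$ and conjectured that this is exact. Cao et al. [3] used related constraints to obtain a $9/5$-approximation for nested windows. For arbitrary windows, we know of no published bound below 2 on either the approximation ratio or the gap of the stronger LP; see also the recent account in [1].

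In this paper, we show that the conjecture is false and that the stronger LP nevertheless has gap bounded away from 2. The lower bound is $7/4$, and it survives even if a ceiling constraint is imposed on every set of slots. The upper bound is $2-10^{-7}$. We have not optimized this constant, and we do not determine the exact gap.

The difficulty in the upper bound is that the constraint for an interval hardly counts jobs that could run outside it. Those jobs may have nowhere else to go, and the free capacities of adjacent slots may differ by arbitrarily large factors. We show that every sufficiently long part of the schedule has a place where such jobs can be moved and a slot can be closed.

Section 2 gives the formulation and states the results. Section 3 presents a basic rounding with ratio 2. It borrows two ideas from [2]: marking slots by accumulated LP value, and choosing a neighbor to open by comparing the workloads on the two sides. Section 4 closes a constant fraction of the opened slots. Section 5 gives the counterexample, which extends the $5/3$ example of [2].

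## 2 Formulation

There are time slots $1,\dots,T$, a capacity $g$, and a nonempty set $J$ of $n$ jobs. Job $j$ has an integral length $p_j\ge1$ and a *window* $I_j=\{r_j+1,\dots,d_j\}$. A schedule gives each job $p_j$ distinct slots of its window, with at most $g$ jobs in each slot. We minimize the number of *open* slots, those in which jobs may run.

**Linear Programming Formulation.** For a set $I$ of slots, let $x(I)=\sum_{t\in I}x_t$ and $p_j(I)=\max\{0,\ p_j-|I_j\setminus I|\}$. The strengthened LP of [2] minimizes $\sum_t x_t$ subject to the following constraints, where $y_{jt}=0$ for $t\notin I_j$.

$$\sum_{t} y_{jt}=p_j\qquad\text{for all } j \tag{1}$$

$$\sum_j y_{jt}\le g\,x_t\qquad\text{for all } t \tag{2}$$

$$0\le y_{jt}\le x_t\le 1\qquad\text{for all } j,t \tag{3}$$

$$x(I)\ge\Big\lceil \sum_j p_j(I)/g\Big\rceil\qquad\text{for every interval } I \text{ of slots} \tag{4}$$

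Constraints (1)–(3) form the natural LP. A fractional assignment of workload to open slots is *feasible* if it respects the windows and every slot receives at most 1 from each job and at most $g$ in total. Integrality of maximum flows gives the following fact [5].

**Fact 1.** If a feasible fractional assignment gives every job $j$ at least $p_j$, then there is a schedule on the same open slots.

Our results are as follows.

**Theorem 1.** Every solution of (1)–(4) of value $X$ can be rounded, in time polynomial in $n$ and $T$, to a schedule with at most $(2-10^{-7})X$ open slots.

**Theorem 2.** The integrality gap of (1)–(4) is at least $7/4$. This remains true if (4) is imposed for every set $I$ of slots.

## 3 LP Rounding

Fix a solution $(x,y)$ of value $X$. The basic scheme opens one slot for each unit of accumulated LP value, and at most one helper slot for each of these.

Let $X_t=x_1+\dots+x_t$. We represent slot $t$ by the real interval $(X_{t-1},X_t]$ and spread each $y_{jt}$ uniformly over it. Let $y_j(V)$ be the workload of job $j$ located in $V\subseteq\mathbb R$, and let $|V|$ be the length of $V$. By (2) and (3),

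$$y_j(V)\le|V|,\qquad \sum_j y_j(V)\le g|V|. \tag{5}$$

The integers $1,\dots,K=\lfloor X\rfloor$ are *marks*. Mark $i$ lies in the *marked slot* $s_i$, and these slots are distinct. An interval $I$ with exactly $k$ marked slots has $x(I)<k+1$, so (4) gives

$$\sum_j p_j(I)\le gk. \tag{6}$$

The rounding uses (4) only through this inequality.

A *group* is a maximal sequence of consecutive marked slots. It is *small* if it is a *single* (one slot) or a *pair* (two slots). In Section 4 we merge some sequences of consecutive groups, together with the slots between them, into longer intervals. A *block* is such a merged interval or an unmerged group. Unmerged small groups are *small blocks*, and all other blocks are *large*. This section applies to any choice of merges.

The *neighbors* of a group or block are the slots immediately before and after it. Dummy slots $0$ and $T+1$, which lie in no window, ensure that neighbors exist.

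**Definition 1.** Suppose that $I_j$ meets a small group $\Gamma$. In $\Gamma$, job $j$ is *closed* if $I_j$ contains neither neighbor of $\Gamma$, a *left job* if it contains only the left neighbor, a *right job* if it contains only the right neighbor, and *two-sided* if it contains both.

**Definition 2 (Frame).** A frame of a small group gives each of its marks $i$ a *cell* $V_i$ of length 1 containing the interval of $s_i$.

- A single with interval $(u,v]$ has two frames, with cells $(v-1,v]$ and $(u,u+1]$ respectively.
- A pair whose two intervals meet at $v$ has one frame, with cells $(v-1,v]$ and $(v,v+1]$.

In each frame, $V_i=(i-1+b,\ i+b]$ for some *offset* $b\in[0,1)$.

**Fact 2.** Let $w_1,\dots,w_r\in[0,1]$ and $\lambda\in[0,1)$, and let $q$ be an integer. If $\sum_i w_i\ge q-\lambda$, then $\sum_i\min\{1,\ w_i/(1-\lambda)\}\ge q$.

*Proof.* Suppose that exactly $a<q$ terms of the last sum equal 1. The remaining $w_i$ sum to at least $q-a-\lambda\ge(q-a)(1-\lambda)$. ∎

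We first move all workload to the blocks, allowing them to be overloaded.

**Lemma 1.** The workload of each job can be distributed among the blocks that meet its window, so that workload located in $(i,i+1]$ goes only to the blocks of $s_i$ and $s_{i+1}$. Moreover, the amount of job $j$ given to a small block can be split among its marks into numbers $z_{ji}\in[0,1]$, with $z_{ji}=0$ if $s_i\notin I_j$, such that:

(a) $z_{ji}=y_{js_i}$ for closed jobs;

(b) in every frame, $b\,z_{ji}\le y_j(V_i)$ for right jobs and $(1-b)z_{ji}\le y_j(V_i)$ for left jobs;

(c) $\sum_j z_{ji}\le 2g$.

*Proof.* A job that is closed in a small block stays where it is. Fix any other job $j$.

For a mark $i$ of a small block, let $\kappa_i=0$ if $s_i\notin I_j$. Otherwise let $\kappa_i$ be the largest value in $[0,1]$ that (b) allows for $z_{ji}$. In each small block fix a *binding* frame, one that gives these bounds. In that frame $\kappa_i\ge y_j(V_i)$. Give each small block capacity $\sum\kappa_i$, and each large block infinite capacity.

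We allow the workload in $(i,i+1]$ to go to the block of $s_i$ if $s_i\in I_j$, and to the block of $s_{i+1}$ if $s_{i+1}\in I_j$. Since $x(I_j)\ge1$, the window contains a marked slot, so all workload has a destination. By Hall's theorem, it suffices to consider a sequence $R$ of consecutive small blocks meeting $I_j$, and to show that the workload which can go only to $R$ is at most the capacity of $R$.

Job $j$ is two-sided in all blocks of $R$, except that it may be a right job in the first and a left job in the last. Call such exceptional blocks *end blocks*. Let the other blocks have marks $h+1,\dots,h+m$, so their capacity is $m$. If $m=0$, choose $h$ so that an end block on the left finishes with mark $h$, and one on the right begins with mark $h+1$.

The workload in question lies in the binding cells of the end blocks and in the interval $(h+b',\ h+m+b'']$, where $b'$ and $b''$ are defined as follows.

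- If there is an end block on the left, $b'$ is its binding offset. If $I_j$ meets a block before $R$, then $b'=1$. Otherwise $h+b'$ is the point where the window starts, and $b'\in[0,1)$.
- If there is an end block on the right, $b''$ is its binding offset. If $I_j$ meets a block after $R$, then $b''=0$. Otherwise $h+m+b''$ is the point where the window ends, and $b''\in[0,1)$.

If $I_j$ meets a block outside $R$, this interval has length at most $m$. Hall's condition then follows from (5) and $\kappa_i\ge y_j(V_i)$.

Otherwise let $\lambda=\max\{0,b''-b'\}<1$. The cells of the end blocks contain at least $p_j-m-\lambda$ workload of $j$. Both $b'$ and $1-b''$ are at most $1-\lambda$, so $\kappa_i\ge\min\{1,\ y_j(V_i)/(1-\lambda)\}$ in the end blocks. By Fact 2 their capacity is at least $p_j-m$. This gives the distribution, with (a) and (b).

For a single, (c) follows from (5), since its workload comes from an interval of length 2. The workload of a pair with marks $i,i'$ comes from an interval $W$ of length 3 containing both cells. As $\kappa_i\ge y_j(V_i)$, we can split the amount of each job so that its two values $z$ are both at most, or both at least, its workloads in the corresponding cells. In either case $z_{ji}\le y_j(W\setminus V_{i'})$, and (5) gives (c). ∎

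**Definition 3.** For a mark $i$ of a small group, let $A_i$, $L_i$ and $R_i$ be the sums of $z_{ji}$ over closed, left and right jobs. Its *excess* and its *room* are

$$D_i=\sum_j z_{ji}-g,\qquad c_i=g-A_i .$$

The mark *leans right* if $R_i\ge L_i$, and *leans left* otherwise. The workload $z_{ji}$ is *movable* if $I_j$ contains the neighbor of the group on the side to which $i$ leans.

Lemma 1 and (5) give

$$A_i+\min\{L_i,R_i\}\le A_i+(1-b)L_i+bR_i\le g. \tag{7}$$

The jobs that are not closed have workload $c_i+D_i$ at $i$, and all but $\min\{L_i,R_i\}$ of it is movable. Hence $A_i+\min\{L_i,R_i\}\le g$ implies

$$\text{movable workload at } i\ \ge\ \max\{D_i,\ (c_i+D_i)/2\}. \tag{8}$$

**Rounding Scheme.** A block that is a single has one *helper*, the neighbor to which it leans. Every other block has both neighbors as helpers. A slot that is a helper of two blocks is *shared*. We open all slots of the blocks and all helpers.

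**Lemma 2.** All workload has a feasible assignment to these slots such that:

(a) a slot $t$ of a large block receives at most $y_{jt}$ of each job $j$;

(b) a small block with no shared helper receives, together with its helpers, exactly $\sum_i z_{ji}$ of each job $j$, where the sum is over its marks.

*Proof.* Start with the distribution of Lemma 1. Whenever the blocks of $s_h$ and $s_{h+1}$ share a helper, adjust the distribution in $(h,h+1]$: workload located in $s_h$ or $s_{h+1}$ goes to the block of that slot. Each block will use only its own slots and helpers, which gives (b).

In a block that is not a single, workload located in one of its slots stays in that slot. The rest goes to the helper on the side where it is located. This respects the windows and gives (a).

Now consider a single with mark $h$ that leans right; the other direction is symmetric. Use the frame $V=(v-1,v]$, with offset $b=v-h$, and let $F=(h-1,v-1]$, which has length $b$. Of the workload given to this block, put on $s_h$ everything located in $V$ and everything belonging to left jobs. Put the rest on the helper.

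A left job has $z_{jh}\le1$ on $s_h$, since the adjustment does not affect its amount here. Any other job has at most $y_j(V)\le 1$ there. The overload $\omega\ge0$ of $s_h$ is at most the workload of left jobs located in $F$.

If we took $bz_{jh}$ off $s_h$ for every right job, or all of its amount there if that is smaller, Lemma 1(b) shows that the remaining load would be at most

$$g-(1-b)L_h+L_h-bR_h\le g .$$

So we can move exactly $\omega$ to the helper, using only right jobs and at most $b$ of each. Right jobs have no workload in $F$. Therefore the workload sent to the helper from $F$, together with the moved workload, is at most $b$ per job and at most $gb$ in total.

It remains to check the helpers. Suppose that a block has last mark $h$, ends at $v$, and has a right helper $e$. We have shown that it sends to $e$ some workload located in $(v,h+1]$, and in addition at most $v-h$ per job and $g(v-h)$ in total. If $e$ is not shared, feasibility follows from (5).

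If $e$ is shared, its interval is $(v,u']$, where the next block starts at $u'$. After the adjustment, $e$ receives only the workload located in $(v,u']$ and the two additional amounts. This is feasible because $(v-h)+(u'-v)+(h+1-u')=1$. ∎

An unmerged group with $k$ marks thus costs at most $2k$ slots, and at most $k+2$ if $k\ge3$. Every shared helper saves one more slot.

## 4 Improved Rounding Scheme

In this section we save slots where all groups are small and no helper is shared. The same argument is needed for two different choices of $z$, so we first list what it requires.

**Definition 4 (Regular Run).** A *run* is a sequence of consecutive small groups. Its *span* is the interval from its first slot to its last. Suppose that we have a feasible assignment and numbers $z_{ji}\in[0,1]$, zero for $s_i\notin I_j$, with helpers defined from these numbers as in Section 3. The run is *regular* if:

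- P(i) No helper of the run is shared. Each group and its helpers receive exactly $\sum_i z_{ji}$ of each job $j$, summed over the marks of that group.
- P(ii) If $I_j$ lies in the span, then $\sum_i z_{ji}=p_j$.
- P(iii) Every mark has $A_i+\min\{L_i,R_i\}\le g$ and $D_i\le g$.

A regular run is *reducible* if one of its helpers can be closed by reassigning workload among its own slots and helpers.

By Lemmas 1 and 2 and inequality (7), a run of small blocks with no shared helper is regular. Inequality (8) holds in every regular run. We write $D(\Gamma)$ and $c(\Gamma)$ for the largest excess and the largest room in a group $\Gamma$.

**Lemma 3.** A regular run is reducible if some mark $k$ has $D_k\le0$, or if an amount $D_k$ of the workload $z_{jk}$ can be feasibly transferred to other groups of the run and their helpers.

*Proof.* The remaining workload of mark $k$ fits in $s_k$. If its group is a single, the helper is not needed. If it is a pair, (8) and P(iii) let the other mark move any positive excess to the helper to which it leans. The second helper is then not needed. ∎

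From now on, whenever we prove that a run is reducible, we assume that all its excesses are positive.

To describe transfers, write the vector $(z_{ji})_i$ of each job, restricted to the run, as a convex combination of 0/1 vectors having $\lfloor\sum_i z_{ji}\rfloor$ or $\lceil\sum_i z_{ji}\rceil$ ones. These vectors are the *pieces* of the job, and their coefficients are *weights*. A piece has the window of its job and *uses* the slots where it has a one. A piece may be split into identical pieces of smaller weight.

To reassign a group, we discard its current assignment, place every piece on the slots of the group that it uses, and then move units. The result is feasible if each piece stays in its window and occupies each slot at most once, and each slot carries weight at most $g$.

**Definition 5 (Escape).** A piece *escapes into $\Gamma$ from the left* if its window contains the left neighbor of $\Gamma$, and also contains either the right neighbor of $\Gamma$ or a slot of $\Gamma$ that the piece does not use. Escaping from the right is symmetric.

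The next lemma shows that a group with enough room can accept escaping pieces.

**Lemma 4.** Let $\Gamma$ be a group of a regular run with $D(\Gamma)\le\tau\le c(\Gamma)/7$. Let $Q$ be a set of pieces of total weight at most $\tau$ that escape into $\Gamma$. Then $\Gamma$ and its helpers can carry their own workload and one additional unit of each piece in $Q$. Each helper carries at most $4\tau$, and only pieces that belong to $Q$ or use a slot of $\Gamma$.

*Proof.* Let $i$ be a mark with $c_i=c(\Gamma)$. If $\Gamma$ has a second mark $i'$, first move pieces of weight $D_{i'}\le\tau$ from $s_{i'}$ to the helper to which $i'$ leans, as (8) allows.

Next consider a piece in $Q$. If its window contains $s_i$ and it does not use $s_i$, put its additional unit there. Otherwise there are two cases.

- Its window contains both neighbors. Then it occupies no helper if $\Gamma$ is a single, and at most one of the two helpers if $\Gamma$ is a pair.
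- Its window contains $s_{i'}$, which it does not use. Then it was not moved in the first step, and the neighbor through which it enters the pair is a helper.

In both cases its window contains a helper that it does not occupy. Put the additional unit there.

Slot $s_i$ is now overloaded by at most $D_i+\tau$. By (8), the movable pieces at $i$ have weight at least $(7\tau+D_i)/2\ge D_i+3\tau$. At most $2\tau$ of this weight was involved in the previous steps. We remove the overload by moving other movable pieces to the helper to which $i$ leans. A helper receives at most $\tau+\tau+2\tau\le 4g/7$. ∎

The ceiling constraints guarantee that enough pieces escape.

**Lemma 5.** Let $\Gamma^-$ precede $\Gamma^+$ in a regular run, and let $Z$ be the set of marks strictly between them. Call a piece *escaping* if it escapes into $\Gamma^-$ from the right or into $\Gamma^+$ from the left. Let $e_i$ be the weight of the escaping pieces that use $s_i$. Then $\sum_{i\in Z}e_i\ge\sum_{i\in Z}D_i$.

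*Proof.* Let $I$ be the interval of slots strictly between the two groups. Consider a piece of job $j$ that uses a slot of $I$ and is not escaping. All slots of $I_j\setminus I$ lie in $\Gamma^-\cup\Gamma^+$, and the piece uses all of them. By P(ii) it uses $p_j$ slots in total, so it uses exactly $p_j(I)$ slots of $I$.

By (6), all such pieces together put at most $g|Z|$ workload on $Z$. The total workload on $Z$ is $g|Z|+\sum_{i\in Z}D_i$. ∎

**Lemma 6.** Let $\Gamma^-$ and $\Gamma^+$ be nonadjacent groups of a regular run. Suppose that each $\Gamma\in\{\Gamma^-,\Gamma^+\}$ has $c(\Gamma)\ge7D(\Gamma)$, and also $c(\Gamma)\ge7D_i$ for every mark $i$ between them. Then the run is reducible.

*Proof.* By Lemma 5, some mark $k$ between them has $e_k\ge D_k$. Remove escaping pieces of weight $D_k$ from $s_k$. Each gets its unit back in a group $\Gamma\in\{\Gamma^-,\Gamma^+\}$ into which it escapes, by Lemma 4 with $\tau=c(\Gamma)/7$. Now apply Lemma 3. ∎

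We distinguish two situations, according to how much LP value lies on unmarked slots.

**Lemma 7.** Consider a run of small blocks with no shared helper, with $z$ from Lemma 1. If the unmarked slots of its span have total LP value at least 47, then the run is reducible.

*Proof.* Suppose that the run has $k$ marks and is not reducible. Its workload comes from an interval of length $k+1$, so $\sum_iD_i\le g$ by (5). All excesses are positive, hence $\sum_\Gamma D(\Gamma)\le g$.

For $\tau>0$, let $N(\tau)$ be the number of groups with $D(\Gamma)>\tau$. Deleting them cuts the run into at most $N(\tau)+1$ parts. By Lemma 6, each part has at most two groups with $c(\Gamma)\ge7\tau$. So the whole run has at most $3N(\tau)+2$ such groups. Integrating over $0<\tau\le g/7$ gives

$$\frac17\sum_\Gamma c(\Gamma)\le 3\sum_\Gamma D(\Gamma)+\frac{2g}7,\qquad\text{hence}\qquad \sum_\Gamma c(\Gamma)\le23g. \tag{9}$$

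Thus $\sum_i c_i\le46g$. By (2) and Lemma 1(a), $c_i\ge(1-x_{s_i})g$. The marked slots therefore have LP value at least $k-46$. The span has value less than $k+1$, so its unmarked slots have value less than 47, a contradiction. ∎

When the unmarked slots have very little value, we will be able to make every excess small compared with the room. Put $\eta=1/640$ and $\rho=\eta/(1-\eta)=1/639$.

**Lemma 8.** A regular run of nine groups in which $D_i\le\rho c_i$ for every mark is reducible.

*Proof.* Suppose that it is not. Apply Lemma 6 to the two groups adjacent to an interior group $\Gamma$. One of them must have room less than $7D(\Gamma)\le7\rho\,c(\Gamma)$.

Start at the middle group $\Gamma_0$ and repeatedly step to such an adjacent group. The room decreases, so the direction never changes. By symmetry, assume that we move right. The next four groups $\Gamma_1,\dots,\Gamma_4$ then satisfy

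$$c(\Gamma_{h+1})<7\rho\,c(\Gamma_h)\qquad(h=0,1,2).$$

Call a piece *easy* if it escapes into $\Gamma_0$ from the right, or if its window contains both neighbors of $\Gamma_3$ and it uses no slot of $\Gamma_3$. For a mark $i$ of $\Gamma_1\cup\Gamma_2$, let $a_i$ be the weight of the easy pieces that use $s_i$.

Any weight up to $D_i$ of these pieces can be transferred away from $s_i$. Pieces of the first kind go to $\Gamma_0$ by Lemma 4, since $D_i\le\rho c(\Gamma_1)\le c(\Gamma_0)/7$. For the second kind, reassign $\Gamma_3$ by Lemma 4 with $Q=\emptyset$ and $\tau=c(\Gamma_3)/7$, and put the pieces on one of its helpers. That helper carries at most $4g/7+\rho g\le g$. By Lemma 3, we must therefore have $a_i<D_i$ for all these marks.

Apply Lemma 5 to $\Gamma_0$ and $\Gamma_4$. An escaping piece that uses a slot of $\Gamma_1\cup\Gamma_2$ and is not easy must use a slot of $\Gamma_3$. The escaping pieces that use a slot of $\Gamma_3$ are not closed there, so their weight is at most $2(1+\rho)c(\Gamma_3)$. Each uses at most six slots of $\Gamma_1\cup\Gamma_2\cup\Gamma_3$. Hence

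$$\sum_{i\text{ in }\Gamma_1\cup\Gamma_2}(D_i-a_i)\le 13\,c(\Gamma_3)\le 91\rho\,c(\Gamma_2)\le c(\Gamma_2)/7. \tag{10}$$

Now apply Lemma 5 to $\Gamma_0$ and $\Gamma_2$. It gives a mark $k$ of $\Gamma_1$ with $e_k\ge D_k$. The escaping pieces that use $s_k$ and are not easy have weight at least $D_k-a_k$, and they all escape into $\Gamma_2$.

Every term on the left of (10) is positive, so $D_k-a_k\le c(\Gamma_2)/7$. By Lemma 4 we can transfer this weight to $\Gamma_2$. We also transfer the easy pieces from $s_k$ to $\Gamma_0$ and $\Gamma_3$. This removes $D_k$ in total, and Lemma 3 gives a contradiction. ∎

**Definition 6 (Quiet Range).** A *quiet range* is the span of a run of 31 groups whose unmarked slots have total LP value at most $\eta$.

**Lemma 9.** The LP workload located in a quiet range with $\ell$ marks has a feasible assignment to at most $2\ell-3$ slots of that range.

*Proof.* Open the marked slots, and the first and last unmarked slots $f,f'$ of the range. Define new numbers $z_{ji}$ as follows.

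- If $I_j$ contains $f$ or $f'$, put all workload of $j$ from the unmarked slots of the range on one of these two slots in $I_j$, and set $z_{ji}=y_{js_i}$.
- If $I_j$ contains no unmarked slot of the range, set $z_{ji}=y_{js_i}$.
- Otherwise $I_j$ lies strictly between $f$ and $f'$, and $\sum_i y_{js_i}\ge p_j-\eta$. By Fact 2, choose $z_{ji}\le\min\{1,\ y_{js_i}/(1-\eta)\}$ with sum $p_j$.

The first and last groups keep their LP loads and need no helpers.

At a mark $i$ of any other group, closed jobs keep their LP workload. The remaining jobs have LP workload at most $c_i$ there, so $c_i+D_i\le c_i/(1-\eta)$. This gives

$$D_i\le\rho c_i\qquad\text{and}\qquad D_i\le\eta(c_i+D_i).$$

It also gives P(iii), since $\min\{L_i,R_i\}\le(c_i+D_i)/2\le c_i$.

Open the helpers of these 29 groups. At each mark, move a fraction $2\eta$ of every movable workload to the helper to which the mark leans. By (8) this removes the excess. An unmarked slot receives workload from at most four marks, and possibly the workload placed on $f$ or $f'$. This is at most $9\eta$ per job and $17\eta g$ in total, so the assignment is feasible.

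Counting with multiplicity, we have opened $\ell$ marked slots, the slots $f$ and $f'$, and at most $\ell-2$ helpers. The total is at most $2\ell$.

Consider the three runs formed by groups 2–10, 12–20 and 22–30. If a helper of such a run is shared or equals $f$ or $f'$, we have counted a slot twice. Otherwise the run is regular, and Lemma 8 closes one of its helpers. The runs are separated by groups, so the three savings are distinct. ∎

We can now state the algorithm. Let $M=47\cdot640$ and $W=31M=932480$.

```
Algorithm 1  Improved Rounding Scheme
  Partition the groups into batches of W consecutive groups
    (the last batch may be shorter).
  for each full batch that contains only small groups do
    Split it into M runs of 31 groups.
    If some of their spans are quiet, merge one of these into a block.
  Open the blocks and their helpers, and assign the workload (Lemmas 1, 2).
  Reassign each merged block and close its unused slots (Lemma 9).
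  for each full batch of small blocks with no shared helper do
    Close one helper (Lemma 7).
```

Lemma 9 applies because, by Lemma 2(a), a merged block holds at most its LP workload. Lemma 7 applies because a batch in the last loop consists of $M$ runs that are not quiet. Its unmarked slots therefore have value more than $M\eta=47$. The reassignments involve disjoint sets of slots, so the final assignment is feasible.

*Proof of Theorem 1.* We count savings against a budget of two slots per mark. The saving from a shared helper is split equally between its two blocks.

For a batch, let $s$ be the sum of $k-2$ over its groups with $k\ge3$ marks. The batch has at most $2W+s$ marks and saves at least $s$. A full batch with $s=0$ saves at least $1/2$, because one of the following holds.

- It has a merged block with $\ell$ marks, which costs at most $2\ell-1$ including its two helpers.
- It has a shared helper.
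- It loses a helper in the last loop.

Each full batch thus saves at least $\max\{s,1/2\}\ge(2W+s)/(4W)$. The last batch falls short of this bound by at most $1/2$. So Algorithm 1 opens at most

$$\Big(2-\frac1{4W}\Big)X+\frac12$$

slots, and Fact 1 gives a schedule on them.

To remove the additive term, place $10^7$ translates of the instance and its LP solution side by side. The combined solution satisfies (4), because the ceiling of a sum is at most the sum of the ceilings. Run Algorithm 1 and keep the cheapest translate. Since $X\ge1$ and $1/(4W)>2\cdot10^{-7}$, it has at most $(2-10^{-7})X$ open slots. The running time is discussed next. ∎

**Running Time Analysis.** The LP has $O(T^2)$ constraints of type (4). Lemma 1 requires one flow computation per job, and the assignments in Lemmas 2 and 9 are explicit. To reduce a run, we try closing each helper and test by a maximum flow whether the workload of the run still fits. Pieces are needed only in the analysis. The number of translates is constant, so the total time is polynomial in $n$ and $T$.

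**Windows with at Least Three Slots.** If every window has at least three slots, no job is closed in a small group, so every room equals $g$. By (9), a run of 24 small blocks with no shared helper is then reducible. Taking $W=24$, making no merges, and letting the number of translates grow shows that the gap on these instances is at most $2-1/96$.

## 5 A Counterexample to the Conjecture

The example in [2] has two batches of unit jobs and one longer job between them. We replace the longer job by many jobs, and add a slot that has room for all but one of them. The LP covers the missing unit at almost no cost, whereas a schedule must open another slot.

*Proof of Theorem 2.* Let $m\ge4$, $g=m^2$ and $T=m+8$. The jobs are:

| Number of jobs | Length | Window |
|---|---|---|
| $g$ | 1 | $\{1,2\}$ |
| $g-m+1$ | 1 | $\{3\}$ |
| $g$ | 1 | $\{T-1,T\}$ |
| $m$ | 4 | $\{2,\dots,T-1\}$ |

Call the first three windows *short* and the last $m$ jobs *long*. Let $H=\{4,\dots,T-2\}$, so that $|H|=m+3$.

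*Every schedule opens at least seven slots.* Slot 3 has room for only $m-1$ long jobs, so some long job $j$ avoids it. Each short window needs one open slot. If $j$ uses slot 2, then $g+1$ units run in $\{1,2\}$, and both slots are open. The same holds for slot $T-1$ and the window $\{T-1,T\}$. Every other slot used by $j$ lies in $H$. So each of the four units of $j$ forces a further open slot, for a total of at least $3+4=7$. Seven slots suffice: open $1$, $3$, $T$ and four slots of $H$.

*The LP has a solution of value $4+5/m$.* Set $x_t=1$ for $t\in\{2,3,T-1\}$, and $x_t=1/m$ for the other $m+5$ slots. Assign the workload as follows.

- Each job with window $\{1,2\}$ puts $1/m$ in slot 1 and $1-1/m$ in slot 2.
- Each job with window $\{T-1,T\}$ puts $1/m$ in slot $T$ and $1-1/m$ in slot $T-1$.
- Each job with window $\{3\}$ runs there.
- Each long job puts 1 in each of slots 2 and $T-1$, puts $1-1/m$ in slot 3, and puts $1/m$ in each of $m+1$ slots of $H$.

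Slots $2$, $3$ and $T-1$ have load $g$. Slots $1$ and $T$ have load $m=g/m$, and slots of $H$ have load at most 1. Thus (1)–(3) hold.

*The solution satisfies (4) for every set $I$.* Suppose that $I$ contains exactly $h$ of the short windows. The unit jobs contribute at most $hg$ to $\sum_jp_j(I)$, and these windows contribute at least $h$ to $x(I)$. This proves (4) if the long jobs contribute nothing.

Otherwise $I$ omits at most three slots of the long window, so it contains at least $m$ slots of $H$. Then $x(I)\ge h+1$, while the long jobs contribute at most $4m\le g$. So (4) holds in this case too.

The gap is therefore at least $7/(4+5/m)$. This exceeds $5/3$ for $m\ge26$ and tends to $7/4$ as $m$ grows. ∎

We leave open whether $7/4$ is the exact integrality gap.
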